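# Weakenings of associativity with prescribed learning complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cayley table of a group of order $n$ can be learned with $O(n)$ queries, whereas Abelian loops need $\Omega(n^2)$. We ask what happens when associativity is weakened instead of dropped. Let $q$ be any nondecreasing, polynomial-time computable function with $q(n)/n\to\infty$ and $q(n)\le n^2$. We construct finitely many three-variable laws, true in all groups, with two properties. First, every Abelian loop of order $n$ satisfying them can be recovered exactly with $q(n)+O(n)$ multiplication and inversion queries. Second, as $n$ ranges over the powers of $81$, a randomized $o(q(n))$-query algorithm recovers only an expected $o(1)$ fraction of the table of some such loop. Two variables never suffice for subquadratic learning. We also determine all query exponents that finite sets of laws true in all groups can have, and show that subquadratic learnability is an undecidable property of a law.

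*Keywords:* Query complexity; Loop; Variety; Latin square; Undecidability

## 1. Introduction

Zumbrägel et al. [11] study how many products must be queried to determine a hidden binary operation on $n$ elements. They show that $n$ queries suffice for Abelian groups. Balister et al. [1] show that $(1+o(1))n$ queries are necessary and sufficient for arbitrary groups. Chang [4] asks which axioms are responsible for such savings. He proves that associativity cannot be omitted: on Abelian loops, $o(n^2)$ multiplication and inversion queries yield only an expected $o(1)$ fraction of the table in the worst case.

These results leave open how much of associativity is needed. Suppose that we replace it by some of its equational consequences. One might expect a dichotomy, in which the remaining laws either propagate known entries through the table at nearly linear cost or leave the problem quadratic. We know of no earlier equational class of loops whose query complexity has been shown to have an exponent strictly between $1$ and $2$.

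We show that there is no gap at all. Take any nondecreasing $q$ with $q(n)/n\to\infty$ and $q(n)\le n^2$. Theorem 13 gives three-variable laws, true in all groups, under which Abelian loops can be recovered exactly with $q(n)+O(n)$ queries. For orders that are powers of $81$, it also shows that $o(q(n))$ queries yield only an $o(1)$ fraction of the table in the worst case. Thus the threshold that Chang finds at $n^2$ can be moved to $q(n)$. If $q$ is computable in polynomial time, then finitely many laws suffice, and they can be merged into one law in more variables. For example, each of
$$n\log\log n,\qquad n^{3/2},\qquad n^{\sqrt2},\qquad n^2/\log n$$
is, up to constant factors, the threshold of a single law. The laws are long, and we make no attempt to shorten them. As in [4], both multiplication and inversion queries are allowed.

Three further results complete the picture for laws true in all groups. Laws in two variables always leave the problem quadratic (Theorem 14). The query exponents of finite sets of laws are exactly the numbers in $[1,2]$ that are upper limits of computable sequences of rationals (Corollary 15). No algorithm decides whether a given law permits recovery with $o(n^2)$ queries (Corollary 16).

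Several earlier works concern the expressive power of laws. Pigozzi [9] interprets arbitrary algebras in quasigroups, in general on a larger groundset. Query bounds require much tighter control. Our main construction realizes any fixed number of maps fixing $0$ by words in a commutative loop on the same finite groundset, and it changes only $O(n)$ entries of a group table. The individual changes are standard Latin trades [3]. The conversion of universal sentences into laws is the discriminator method of McKenzie [6], who used it to prove that the existence of nontrivial finite models is undecidable; see also [2, Chapter IV]. Our lower bound adapts Chang's use of crossed products. Realization theorems of a similar spirit are known for Dehn functions [10] and for growth exponents of subshifts of finite type [7].

Section 2 fixes terminology. Section 3 constructs loops with prescribed word maps. Section 4 proves the main theorem, and Section 5 proves the three further results. The Appendix proves a coding lemma based on Fagin's theorem.

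## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$.

**Definition 1.** An *Abelian loop* is a set with a commutative operation that has an identity $e$ and whose maps $y\mapsto x\cdot y$ are all bijective. The inverse $x^{-1}$ is defined by $x\cdot x^{-1}=e$. A *word* is an expression built from variables and $e$ by products and inverses. A *law* is an equation between words, required to hold for all values of the variables.

We put $x^1=x$, $x^{k+1}=x\cdot x^k$ and $x^{-k}=(x^k)^{-1}$ for $k\ge1$. Every word takes the value $e$ when all its variables equal $e$. Hence finitely many laws are equivalent to one: make their variables disjoint, multiply the left sides together, and multiply the right sides together in the same way.

An algorithm is given the groundset and may query products and inverses. It outputs a table, and it *recovers* the entries that are correct. Evaluating a fixed word costs $O(1)$ queries. A *cell* is a pair $(x,y)$ of elements, and its *transpose* is $(y,x)$.

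**Definition 2.** A function $q:\mathbb Z^+\to\mathbb Z^+$ is *admissible* if it is nondecreasing, $q(n)\le n^2$ for all $n$, and $q(n)/n\to\infty$. Polynomial-time computability of $q$ refers to binary input.

**Fact 3** ([11, Proposition 10]). *The table of an Abelian group of order $n$ can be recovered deterministically with at most $n$ multiplication queries.*

A *universal sentence* is a universally quantified Boolean combination of atomic formulas. The next fact is Fagin's theorem followed by Skolemization.

**Fact 4** ([5]). *Let $\mathcal C$ be an isomorphism-closed class of finite nonempty structures in a finite relational vocabulary, decidable in polynomial time. There is a universal sentence, using additional relation and function symbols of positive arity, such that $\mathcal C$ consists of the finite structures that can be expanded to a model of it. The sentence can be computed from a program deciding $\mathcal C$ and a polynomial time bound.*

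A map from a vector space to itself is *pointed* if it fixes $0$. A *space with maps* is a finite $\mathbb F_3$-vector space $V$ with pointed maps $g_1,\dots,g_h$. Sentences about it use $+,-,0,g_1,\dots,g_h$ and equality. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $q$ be admissible. There are $h\in\mathbb Z^+$ and a set $\Phi$ of two-variable universal sentences about spaces with $h$ maps such that, writing $\rho=g_1$, the following hold.*

(i) *Every model $V$ of $\Phi$ satisfies $|\rho(V)|^2\le q(|V|)$.*

(ii) *For all sufficiently large $d$ and all integers $j\ge0$ with $9^j\le q(3^d)$, there is a model of dimension $d$ in which $\rho$ is linear of rank $j$.*

*If $q$ is polynomial-time computable, then $\Phi$ can be taken finite, and it can be computed from a program for $q$ and a polynomial time bound.*

## 3. Loops with prescribed word maps

Let $K=\mathbb F_9=\mathbb F_3(\theta)$, where $\theta^2=\theta+1$. Then $\theta$ has order $8$, and $i=\theta^2$ satisfies $i^2=-1$. Throughout this section,
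$$A=K^m,\qquad U=A\times A,\qquad n=|U|=81^m.$$

We first alter addition inside each one-dimensional $K$-subspace, in the manner of a neofield [8].

**Lemma 6.** *There is an Abelian loop $(U,\circ)$ with identity $0$ such that $x\circ y=x+y$ whenever $x,y$ are linearly independent over $K$, and*
$$x\circ x=ix,\qquad x\circ(ix)=x+ix,\qquad x\circ(-x)=0\qquad(x\in U).$$

**Proof.** Define a permutation $\varphi$ of $K$ by

| $t$ | $0$ | $1$ | $\theta$ | $\theta^2$ | $\theta^3$ | $\theta^4$ | $\theta^5$ | $\theta^6$ | $\theta^7$ |
|---|---|---|---|---|---|---|---|---|---|
| $\varphi(t)$ | $1$ | $\theta^2$ | $\theta^4$ | $\theta^7$ | $\theta$ | $0$ | $\theta^6$ | $\theta^5$ | $\theta^3$ |

Put $x\circ(tx)=\varphi(t)x$ for $x\ne0$ and $t\in K$. Put $x\circ y=x+y$ in all other cases. The table gives $\varphi(t)=t\varphi(1/t)$ for $t\neq0$, so $\circ$ is commutative. For $x\ne0$, the map $y\mapsto x\circ y$ permutes both $Kx$ and its complement. The remaining claims follow from $\varphi(0)=1$, $\varphi(1)=i$, $\varphi(i)=\theta^7=1+i$ and $\varphi(-1)=0$. ∎

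Call a pointed map $U\to U$ *thin* if each of its fibers has at most $\sqrt n$ elements.

**Lemma 7.** *Fix $r\ge2$. For all sufficiently large $m$ and all thin maps $f_1,\dots,f_r$, there are an Abelian loop $(U,*)$ with identity $0$ and a symmetric set $E\supseteq\{0\}\times U$ of at most $(74r+12)n$ cells, such that $x*y=x+y$ outside $E$. Moreover, the following hold in every Abelian loop $(U,\cdot)$ that agrees with $*$ on $E$.*

(i) *$x^{-1}=-x$ for $x\in U$, and $(a,0)\cdot(0,b)=(a,b)$ for $a,b\in A$.*

(ii) *$x^{2j+2}\cdot x^{2r+2j+2}=f_j(x)$ for $x\in U$ and $j\in[r]$.*

(iii) *Suppose that $x*y\ne x+y$, and put $w=x\cdot y-x-y$. Then, for some $z\in\{x,x\pm w,y,y\pm w\}$, both $x$ and $y$ lie in the $K$-span of $z^1,\dots,z^{4r+2}$.*

**Proof.** For each $z\ne0$, we design a bounded number of changes to $\circ$ that control the powers of $z$. We then place these changes so that they do not interfere. Implied constants depend only on $r$.

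*The cells used for one element.* Let $\eta_1,\dots,\eta_{2r},\xi_1,\dots,\xi_r$ be variables ranging over $U$. A *form* is an $\mathbb F_3$-linear combination of them plus a constant in $U$. Given $z\ne0$, define forms
$$p_2=iz,\qquad p_{2j+1}=\eta_j\quad(j\in[2r]),$$
$$p_{2j+2}=\xi_j,\qquad p_{2r+2j+2}=f_j(z)-\xi_j\quad(j\in[r]).$$
These will be the powers of $z$. For $2\le k\le4r+1$, put $w_k=p_{k+1}-p_k-z$ and
$$X_k=z+\mathbb F_3w_k=\{z,\ p_{k+1}-p_k,\ p_k-p_{k+1}-z\},$$
$$Y_k=p_k+\mathbb F_3w_k=\{p_k,\ p_{k+1}-z,\ z-p_k-p_{k+1}\}.$$

Apart from the repetition of $z$, the forms listed in these sets, together with $p_{4r+2}$, are distinct. To check this, let $L_k$ be the linear part of $p_k$.

- The forms with two variables have linear parts $\pm(L_{k+1}-L_k)$ and $-L_k-L_{k+1}$, where $k\ge3$. These three are distinct. Since $r\ge2$, the pair of variables determines $k$.
- The forms with one variable are $p_k$ and $p_k-z$ for $3\le k\le4r+2$, together with $\eta_1-iz$ and $-\eta_1\pm(1-i)z$. They are distinct because the $L_k$ are distinct, none equals $-\eta_1$, and $z\ne0$.
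- The constant forms are $z$ and $iz$.

Call the sets $X_k\times Y_k$ *blocks*. For each $j$ with $f_j(z)\ne0$, call $(\xi_j,f_j(z)-\xi_j)$ an *output cell*. The *start cell* is $(z,iz)\in X_2\times Y_2$. All other block cells and all output cells are *new cells* for $z$.

A *line* is a set of cells given by one of the equations
$$x=u,\qquad y=u,\qquad x+y=u,\qquad x-y=u,\qquad\text{where }u\ne0.$$
A line has $n$ cells, and two distinct lines share at most one cell. Each cell lies on at most four lines. A line *belongs to* $z$ if it contains $(z,iz)$ or $(iz,z)$, or has the equation $x+y=f_j(z)$ for some $j$. By thinness, each line belongs to at most $2+r\sqrt n$ elements.

Give the variables independent uniform values. Then each new cell is uniformly distributed either on $U^2$ or on a line belonging to $z$. This is clear for output cells. For a block cell $(z+aw_k,p_k+bw_k)$, there are three cases.

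- If $k\ge3$ and $a\ne0$, the two linear parts are independent, so the cell is uniform on $U^2$.
- If $k\ge3$ and $a=0$, it is uniform on the line $x=z$.
- If $k=2$ and $(a,b)\ne(0,0)$, it is uniform on a line through $(z,iz)$.

*Placing the cells.* Initially let $E$ consist of all $K$-dependent pairs, the cells $((a,0),(0,b))$, and their transposes. It has at most $12n$ cells. A dependent pair on a line with constant $u$ lies in $Ku\times Ku$. Hence each line initially contains at most $9+2\sqrt n\le3\sqrt n$ cells of $E$. Call a line *heavy* if it contains more than $3\sqrt n$ cells of the current set $E$.

Process the nonzero elements $z$ in any order. For each one, choose values of the variables such that

1. the distinct forms listed above take distinct values;
2. no new cell lies in $E$;
3. no new cell lies on a heavy line that does not belong to $z$.

Then add the new cells and their transposes to $E$. By symmetry, the transposes also satisfy conditions 2 and 3.

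We verify that such a choice always exists. Each step adds at most $74r$ cells. Thus $|E|\le(74r+12)n$ throughout, and there are $O(\sqrt n)$ heavy lines. Once a line is heavy, it gains cells only at steps for elements to which it belongs. Every line therefore contains at most
$$3\sqrt n+74r+74r(2+r\sqrt n)=O(\sqrt n)$$
cells of $E$. For uniform random values, condition 1 fails with probability $O(1/n)$. By the distributions found above, conditions 2 and 3 each fail with probability $O(1/\sqrt n)$. A valid choice exists when $n$ is large.

All blocks and transposed blocks are now pairwise disjoint, and none contains an output cell. For a single $z$, this follows from condition 1: the $Y_k$ are disjoint from each other and from every $X_l$, and the coordinates of output cells lie in no $X_l$. For different elements, it follows from condition 2 and two observations about start cells. They belong to the initial set $E$. They and their transposes are also pairwise distinct, since $(z,iz)=(iz',z')$ would force $z=-z$.

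*The operation.* On each block $X_k\times Y_k$ and its transpose, set $x*y=x+y+w_k$. Elsewhere set $x*y=x\circ y$. By Lemma 6, $\circ$ agrees with $+$ on all these blocks and outside $E$. Since $X_k$ and $Y_k$ are cosets of $\mathbb F_3w_k$, adding $w_k$ permutes the entries in each row of a block or transposed block. Hence $*$ is commutative and its rows are permutations.

The cells $(0,x)$, $(x,x)$, $(x,-x)$ and $((a,0),(0,b))$ belong to the initial set $E$. None is a start cell or the transpose of one, so they keep their $\circ$-values. Thus $(U,*)$ is an Abelian loop with identity $0$, and (i) holds.

For $z\ne0$, we have $z^2=p_2$ and $z\cdot p_k=z+p_k+w_k=p_{k+1}$. Therefore $z^k=p_k$ for $2\le k\le4r+2$. The product in (ii) is then $\xi_j\cdot(f_j(z)-\xi_j)$. If $f_j(z)\ne0$, this is an unchanged output cell and has value $f_j(z)$. If $f_j(z)=0$, it has value $0$ by (i). For $z=0$, (ii) is trivial.

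Finally, suppose that $x*y\ne x+y$. Then $(x,y)\in E$, so $x\cdot y=x*y$. If the cell lies in a block or transposed block for $z$, then $w=w_k$ and this $z$ satisfies (iii). Otherwise $x\ne0$ and $y\in Kx$, and we take $z=x$. ∎

For a set $T$ of one-variable words, write $T(z)=\{t(z):t\in T\}$.

**Lemma 8.** *Given $h$, one can compute a constant $C$, words $x\oplus y$, $c(u,x)$, $\tau(x)$, $v_1(x),\dots,v_h(x)$, and a finite set $T$ of one-variable words, with the following properties.*

*In every group, $\tau(x)=x$. For all sufficiently large $m$ and all pointed maps $g_1,\dots,g_h$ on $U$, there are an Abelian loop $(U,*)$ with identity $0$ and a symmetric set $E\supseteq\{0\}\times U$ of at most $Cn$ cells, such that $x*y=x+y$ outside $E$. In every Abelian loop $(U,\cdot)$ that agrees with $*$ on $E$:*

(i) *$x\oplus y=x+y$, $x^{-1}=-x$, $\tau(x)=0$, and $v_j(x)=g_j(x)$ for all $j$;*

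(ii) *$c(0,x)=0$, and $c(u,x)=x$ for $u\ne0$;*

(iii) *if $x*y\ne x+y$ and $w=x\cdot y-x-y$, then $x,y\in T(z)$ for some $z\in\{x,x\pm w,y,y\pm w\}$.*

**Proof.** Every pointed map $g$ is a sum $f+f'$ of thin maps. Indeed, start with $f(0)=f'(0)=0$. Choose the remaining values $f(x)$ one at a time, setting $f'(x)=g(x)-f(x)$, so that neither map takes any value more than three times. At each step, at most $2n/3$ choices are excluded.

Write $x=(x_1,x_2)$. For $a,b\in\{1,2\}$, define maps whose values vanish outside coordinate $b$, as follows.

- Coordinate $b$ of $P_{ab}(x)$ is $x_a$.
- Coordinate $b$ of $S_b(x)$ is $x_1+x_2$.
- Coordinate $b$ of $M_b(x)$ is $x_2$ if $x_1\ne0$, and is $0$ otherwise.

The six maps $P_{ab}$ and $S_b$ are thin. Fix $a_0\in A\setminus\{0\}$, and let $N(0)=0$ and $N(u)=(a_0,0)$ for $u\ne0$.

Apply Lemma 7 with $r=2h+15$ to the following maps: two copies $f_1,f_2$ of the identity, multiplication by $\theta$, the six maps $P_{ab},S_b$, and two thin summands of each of $g_1,\dots,g_h,M_1,M_2,N$. By Lemma 7(ii), each of these thin maps is given by a word depending only on $h$. By Lemma 7(i),
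$$x+y=S_1\bigl(P_{11}(x)\cdot P_{12}(y)\bigr)\cdot S_2\bigl(P_{21}(x)\cdot P_{22}(y)\bigr).$$
This defines the word $\oplus$. Adding thin summands gives words for $g_j$, $M_b$ and $N$. Put
$$c(u,x)=M_1\bigl(N(u)\oplus P_{12}(x)\bigr)\oplus M_2\bigl(N(u)\oplus P_{22}(x)\bigr).$$
This word satisfies (ii). Using $\oplus$ and the word for multiplication by $\theta$, choose one word for each $K$-linear combination of $x^1,\dots,x^{4r+2}$. These words form $T$, and (iii) follows from Lemma 7(iii).

For $j=1,2$, the word $\nu_j(x)=(x^{2j+2}\cdot x^{2r+2j+2})\cdot x^{-1}$ vanishes on $(U,\cdot)$. In a group, these two words equal $x^{2r+7}$ and $x^{2r+11}$. The exponents are odd and differ by $4$, so $a(2r+7)+b(2r+11)=1$ for some integers $a,b$. Take $\tau(x)=\nu_1(x)^a\cdot\nu_2(x)^b$. ∎

## 4. Laws with prescribed query complexity

Fix an admissible $q$. Take $h$ and $\Phi$ from Lemma 5, and then the words of Lemma 8. Implied constants may depend on $q$. Write $\rho$ also for the word $v_1$, and put
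$$\bar c(u,x)=x\cdot c(u,x)^{-1},\qquad \sigma(x)=x\cdot\tau(x)^{-1},\qquad \omega(x,y)=(x\cdot y)\oplus(x\oplus y)^{-1}.$$

In an Abelian loop, call a cell $(x,y)$ *listed* if $x,y\in T(z)$ for some $z$. Call it *special* if such a $z$ occurs among
$$x,\quad x\oplus\omega,\quad x\oplus\omega^{-1},\quad y,\quad y\oplus\omega,\quad y\oplus\omega^{-1},\qquad\text{where }\omega=\omega(x,y).$$
Every special cell is listed. Being special is a symmetric condition on $x$ and $y$ that can be written without quantifiers.

**Definition 9.** A finite Abelian loop $S$ is *basic* if the following hold for all values of the variables.

- (B0) $c(e,x)=e$, and $c(u,x)=x$ for $u\ne e$.
- (B1) $(S,\oplus)$ is an Abelian group with zero $e$ and negation $x\mapsto x^{-1}$, and $x\oplus x\oplus x=e$.
- (B2) $(S,\oplus,v_1,\dots,v_h)$ satisfies $\Phi$.
- (B3) If $\rho(x)=\rho(x')$ and neither $(x,y)$ nor $(x',y)$ is special, then $\omega(x,y)=\omega(x',y)$.
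- (B4) $\tau(x)=e$.

Conditions (B1)–(B4) are universal sentences in at most three variables. The next two lemmas determine the complexity of learning basic loops.

**Lemma 10.** *Let $0<\varepsilon<1$, and let $n$ be a sufficiently large power of $81$. Every randomized algorithm making at most $\varepsilon^3q(n)/500$ queries recovers an expected fraction at most $\varepsilon$ of the table of some basic loop of order $n$.*

**Proof.** Let $s$ be the largest power of $3$ not exceeding $\varepsilon\sqrt{q(n)}/3$. Then
$$\varepsilon^2q(n)/81<s^2\le q(n),\qquad s/n\le\varepsilon/3.$$
By Lemma 5(ii), there are maps $g_1,\dots,g_h$ making $U$ a model of $\Phi$, with $\rho=g_1$ linear and $|\rho(U)|=s$. Apply Lemma 8 to obtain $*$ and $E$.

Let $Z=\ker\rho$. The products $X\times Y$ of cosets of $Z$ partition $U^2$ into $s^2$ rectangles of equal size. Call a rectangle *free* if it is disjoint from $E$. Choose $F(X,Y)=F(Y,X)\in Z$ independently and uniformly for the free rectangles, up to transposition. Put $F(X,Y)=0$ for the others, and define
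$$x\cdot y=x*y+F(x+Z,y+Z).$$
On a free rectangle, $*$ agrees with $+$, so this change permutes the entries in each row of the rectangle. Hence $(U,\cdot)$ is an Abelian loop that agrees with $*$ on $E$.

Lemma 8 gives (B0), (B1), (B2) and (B4). By Lemma 8(iii), a nonspecial cell satisfies $x*y=x+y$, and therefore $\omega(x,y)=F(x+Z,y+Z)$. This gives (B3). Thus the loop is basic for every choice of $F$.

Consider a deterministic algorithm with at most $Q\le\varepsilon^3q(n)/500$ queries. Inverses do not depend on $F$, and each product depends on only one value of $F$. Conditional on the queries and answers, the values of $F$ on untouched free rectangles remain uniform. Here a query touches its rectangle and the transposed rectangle. Each entry in an untouched free rectangle is therefore guessed correctly with probability $1/|Z|=s/n$. The expected recovered fraction is at most
$$\frac{Cn+2Q}{s^2}+\frac sn\le\frac{81Cn}{\varepsilon^2q(n)}+\frac{162\varepsilon}{500}+\frac\varepsilon3\le\varepsilon$$
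for large $n$. For a randomized algorithm, average over its coins and then fix a suitable $F$. ∎

**Lemma 11.** *A deterministic algorithm recovers the table of every basic loop $S$ with $q(|S|)+O(|S|)$ queries.*

**Proof.** By (B1) and Fact 3, we can recover $\oplus$ with $O(|S|)$ queries. Compute $\rho(z)$ and $T(z)$ for every $z\in S$, and query all listed cells. There are at most $|T|^2|S|$ such cells, so the cost is again $O(|S|)$.

Partition $S^2$ into rectangles whose sides are fibers of $\rho$. By (B2) and Lemma 5(i), there are at most $q(|S|)$ rectangles. Join two unlisted cells by an edge if they lie in the same rectangle and share a row or column. This graph is known without further queries. By (B3) and commutativity, $\omega$ is constant on each component. Since
$$x\cdot y=x\oplus y\oplus\omega(x,y),$$
one query per component completes the table.

Suppose that $(x_1,y_1),\dots,(x_k,y_k)$ represent the components in one rectangle. The $y_j$ are distinct. Each cell $(x_1,y_j)$ with $j\ge2$ is listed, since otherwise it would connect two components. Thus the rectangle contains at least $k-1$ listed cells. In total, there are at most $q(|S|)+|T|^2|S|$ components. ∎

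We now pass from universal sentences to laws, following the discriminator method [2,6].

**Lemma 12.** *There is a set $\Lambda$ of laws in three variables, true in all groups and all basic loops, such that every finite Abelian loop satisfying $\Lambda$ is a direct product of an Abelian group and basic loops. If $\Phi$ is finite, then $\Lambda$ is finite and computable from $\Phi$.*

**Proof.** For maps $\alpha,\beta$ given by words, let $\operatorname{Split}(\alpha,\beta)$ denote the laws
$$\alpha(xy)=\alpha(x)\alpha(y),\qquad \beta(xy)=\beta(x)\beta(y),\qquad \alpha(x)\beta(x)=x,$$
$$\alpha(\alpha(x))=\alpha(x),\qquad \beta(\beta(x))=\beta(x),\qquad \alpha(\beta(x))=\beta(\alpha(x))=e.$$
In a finite Abelian loop $G$ satisfying them, $x\mapsto(\alpha(x),\beta(x))$ is an isomorphism onto $\alpha(G)\times\beta(G)$. Its inverse is multiplication.

Next we associate a word $[\psi]$ with each quantifier-free formula $\psi(x,y,z)$, written using conjunction and negation. Put $a\vee b=a\cdot\bar c(a,b)$ and define
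$$[s=t]=s\cdot t^{-1},\qquad [\psi\wedge\chi]=[\psi]\vee[\chi],\qquad [\neg\psi]=\bar c\bigl([\psi],(x\vee y)\vee z\bigr).$$
Under (B0), $a\vee b$ equals $a$ if $a\ne e$, and equals $b$ otherwise. By induction, (B0) implies
$$[\psi]=e\iff\psi\text{ holds},\qquad\text{provided that }(x,y,z)\ne(e,e,e).\tag{1}$$

Let $\Lambda_0$ consist of

- the laws $\operatorname{Split}(c(u,\cdot),\bar c(u,\cdot))$, with $u$ as a third variable;
- the laws $c(u,u)=u$ and $c(e,x)=e$;
- the laws $[\psi]=e$, where $\psi$ ranges over the quantifier-free parts of (B1)–(B4).

Every basic loop satisfies $\Lambda_0$.

Conversely, let $S$ be a finite, directly indecomposable Abelian loop satisfying $\Lambda_0$. For $u\ne e$, the direct factor $c(u,S)$ contains $u$. The complementary factor $\bar c(u,S)$ is therefore trivial, so $c(u,x)=x$. This proves (B0). By (1), conditions (B1)–(B4) hold at every assignment other than $(e,e,e)$. At that assignment, every equation between words is true, so each formula has the same truth value in all Abelian loops. Our formulas are true there because basic loops exist by Lemma 10. Thus $S$ is basic. It follows that every finite Abelian loop satisfying $\Lambda_0$ is a direct product of basic loops.

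Finally, let $\Lambda$ consist of

- the laws $\operatorname{Split}(\sigma,\tau)$;
- the associative law, with each variable $x$ replaced by $\tau(x)$;
- the laws of $\Lambda_0$, with each variable $x$ replaced by $\sigma(x)$.

In a group, $\tau(x)=x$ and $\sigma(x)=e$. In a basic loop, $\tau(x)=e$ and $\sigma(x)=x$. Both therefore satisfy $\Lambda$. If a finite Abelian loop $G$ satisfies $\Lambda$, then $G\cong\tau(G)\times\sigma(G)$. The first factor is an Abelian group, and the second satisfies $\Lambda_0$. ∎

**Theorem 13.** *For every admissible $q$, there is a set $\Lambda$ of three-variable laws, each true in all groups, with the following properties.*

(i) *A deterministic algorithm recovers exactly the table of every Abelian loop of order $n$ satisfying $\Lambda$, using $q(n)+O(n)$ multiplication and inversion queries.*

(ii) *Let $0<\varepsilon<1$, and let $n$ be a sufficiently large power of $81$. Every randomized algorithm making at most $\varepsilon^3q(n)/500$ such queries recovers an expected fraction at most $\varepsilon$ of the table of some Abelian loop of order $n$ satisfying $\Lambda$.*

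*If $q$ is polynomial-time computable, then $\Lambda$ can be taken finite, and hence equivalent to a single law. In that case it can be computed from a program for $q$ and a polynomial time bound.*

**Proof.** Take $\Lambda$ from Lemma 12. Part (ii) follows from Lemma 10. The last assertions follow from Lemmas 5, 8 and 12.

For (i), write the hidden loop as $G\cong H\times P$, where $H$ is an Abelian group and $P=S_1\times\cdots\times S_k$ is a product of nontrivial basic loops. We first find this decomposition with $O(n)$ queries.

Find $e$ as $x\cdot x^{-1}$. Words act coordinatewise, so $\tau$ and $\sigma$ are the projections onto $H$ and $P$. Evaluating them on all elements identifies both factors and the isomorphism $G\to H\times P$.

If $P$ is nontrivial, choose $u\in P\setminus\{e\}$. Scan all $v\in P$, replacing $u$ by $c(v,u)$ whenever $c(v,u)\ne e$. By (B0), a replacement retains exactly those coordinates of $u$ at which $v$ is nontrivial. The scan includes an element supported on each single coordinate, so the final $u$ has exactly one nontrivial coordinate. The maps $c(u,\cdot)$ and $\bar c(u,\cdot)$ are then the projections onto one basic factor and onto the product of the others. Evaluate them on $P$ and repeat on the latter product. Each round costs $O(|P|)$ queries and at least halves $|P|$. The total cost is $O(n)$.

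Recover $H$ by Fact 3 and each $S_j$ by Lemma 11. If $k\ge1$, order the sizes of the basic factors as $n_1\ge\dots\ge n_k\ge2$. A sum of integers that are all at least $2$ is at most their product. Hence $\sum_jn_j\le n$ and
$$\sum_{j=1}^kq(n_j)\le q(n)+\sum_{j\ge2}n_j^2\le q(n)+n_1\sum_{j\ge2}n_j\le q(n)+n.$$
The total number of queries is $q(n)+O(n)$. ∎

## 5. Variables, exponents, and undecidability

The number of variables in Theorem 13 cannot be reduced.

**Theorem 14.** *Let $\Lambda$ be any set of two-variable laws true in all Abelian groups. Let $0<\varepsilon<1$, and let $n$ be a sufficiently large power of $2$. Every randomized algorithm making at most $\varepsilon^3n^2/1000$ queries recovers an expected fraction at most $\varepsilon$ of the table of some Abelian loop of order $n$ satisfying $\Lambda$.*

**Proof.** We use a standard construction of Steiner loops as crossed products. Take $\mathbb F_2$-spaces $Z$ and $V$ with $3/\varepsilon\le|Z|<6/\varepsilon$ and $|V|=s=n/|Z|$. Assign an independent uniform element of $Z$ to each two-dimensional subspace of $V$. For independent $x,y\in V$, let $F(x,y)$ be the element assigned to their span. Otherwise let $F(x,y)=0$. Then
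$$(x,a)\cdot(y,b)=(x+y,\ a+b+F(x,y))$$
defines an Abelian loop on $V\times Z$ satisfying $u\cdot u=e$ and $u\cdot(u\cdot v)=v$. Any two elements $u,v$ generate the Abelian group $\{e,u,v,u\cdot v\}$, so the loop satisfies $\Lambda$.

Inversion reveals nothing about $F$. At most $3s$ pairs in $V^2$ are dependent, and each random value governs six pairs. As in Lemma 10, an algorithm with $Q\le\varepsilon^3n^2/1000$ queries recovers an expected fraction at most
$$\frac{3s+6Q}{s^2}+\frac1{|Z|}\le\frac3s+\frac{216\varepsilon}{1000}+\frac\varepsilon3\le\varepsilon$$
for large $n$. ∎

For a set $\Lambda$ of laws true in all groups, let $D_\Lambda(n)$ be the least worst-case number of queries needed to recover, deterministically and exactly, every Abelian loop on $[n]$ satisfying $\Lambda$. Its *exponent* is
$$\limsup_{n\to\infty}\frac{\log D_\Lambda(n)}{\log n}.$$

**Corollary 15.** *The exponents of sets of laws true in all groups are exactly the numbers in $[1,2]$. The exponents of finite such sets are exactly the numbers in $[1,2]$ that are upper limits of computable sequences of rationals.*

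**Proof.** The cyclic group of order $n$ has at least $(n-1)!$ tables on $[n]$, and each query has at most $n$ answers. Thus, as in [11],
$$\log_n\bigl((n-1)!\bigr)\le D_\Lambda(n)\le n^2,$$
so the exponent lies in $[1,2]$. If $\Lambda$ is finite, then $D_\Lambda(n)$ is computable by exhaustive search over tables and decision trees. Approximating $\log D_\Lambda(n)/\log n$ within $1/n$, for $n\ge3$, gives the required sequence.

Conversely, let $b_1,b_2,\dots\in[1,2]$ have upper limit $\alpha$. Define
$$q(n)=\max\Bigl(\{n\lceil\log_2(n+1)\rceil\}\cup\{81^{\lfloor mb_m\rfloor}:m\ge1,\ 81^m\le n\}\Bigr).$$
This function is admissible, and $q(n)\le n^{\alpha+o(1)}$. Take $\Lambda$ from Theorem 13. By part (i), its exponent is at most $\alpha$. Part (ii), with $\varepsilon=1/2$, gives
$$D_\Lambda(81^m)\ge81^{mb_m-1}/4000$$
for all large $m$. Hence the exponent equals $\alpha$. Taking $b_m=\alpha$ proves the first assertion.

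Now suppose that $\alpha\in[1,2]$ is the upper limit of a computable rational sequence. We may truncate its terms to $[1,2]$. Run a machine printing the sequence for $m$ steps, and let $b_m$ be the last completed term, or $1$ if there is none. The upper limit is unchanged. The resulting $q$ is polynomial-time computable, so $\Lambda$ can be taken finite. ∎

**Corollary 16.** *It is undecidable, given a single law $\lambda$ true in all groups, whether $D_{\{\lambda\}}(n)=o(n^2)$. This remains so under the promise that one of the following holds.*

(i) *$D_{\{\lambda\}}(n)=O(n\log n)$.*

(ii) *As $n$ ranges over the powers of $81$, every randomized $o(n^2)$-query algorithm recovers an expected $o(1)$ fraction of the table of some Abelian loop of order $n$ satisfying $\lambda$.*

**Proof.** Given a Turing machine $M$, put $q(n)=n^2$ if $M$ halts on empty input within $\lfloor\log_2n\rfloor$ steps. Otherwise put $q(n)=n\lceil\log_2(n+1)\rceil$. This function is admissible, and a program and polynomial time bound for it can be computed from $M$. Theorem 13 effectively produces a law $\lambda$. It satisfies (ii) if $M$ halts, and (i) otherwise. ∎

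## Appendix. Proof of Lemma 5

Let $\mathcal C$ consist of the finite nonempty structures $(B,\prec,R)$ in which $\prec$ is a strict linear order, $R$ is a possibly empty initial segment, and
$$9^{|R|}\le q(3^{|B|}).$$
We first describe $\mathcal C$ by universal sentences. We then force $B$ to be a basis of a vector space.

*Describing $\mathcal C$.* There is a set $\Psi$ of universal sentences, with a finite vocabulary and a bounded number of variables, whose finite models have exactly the members of $\mathcal C$ as reducts.

If $q$ is polynomial-time computable, then $\mathcal C$ is decidable in polynomial time, because $3^{|B|}$ has $O(|B|)$ bits. Fact 4 effectively gives such a $\Psi$ with one sentence.

For general $q$, start with the axioms for a linear order and an initial segment. Add unary functions $\mu,\nu$ with the axioms
$$b'\preceq\mu(b),\qquad \nu(b)\preceq b,\qquad b'\prec b\ \Rightarrow\ b'\preceq\nu(b)\prec b.$$
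Thus $\mu$ returns the maximum, and $\nu$ is the predecessor function, fixing the minimum. For each $d\ge1$, put $j=\lfloor\log_9q(3^d)\rfloor$ and add
$$\bigl(\nu^d(\mu(b))=\nu^{d-1}(\mu(b))\ \wedge\ b\in R\bigr)\ \Rightarrow\ \nu^j(b)=\nu^{j-1}(b).$$
Here exponents denote iteration, and the conclusion is read as false if $j=0$. This sentence says that $|B|\le d$ implies $|R|\le j$. Since $q$ is nondecreasing, these sentences describe $\mathcal C$.

*The sentences $\Phi$.* Let $t$ bound all arities and numbers of variables in $\Psi$. Use unary symbols $\rho,\ell,\pi_1,\dots,\pi_t,u_1,\dots,u_t$, and one further unary symbol $\widehat P$ for each symbol $P$ of $\Psi$. Write $x\in B$ for $\ell(x)=x\ne0$. For an $a$-ary function symbol $P$, read $P(b_1,\dots,b_a)$ as
$$\widehat P\bigl(\pi_1(b_1)+\cdots+\pi_a(b_a)\bigr).$$
For a relation symbol $P$, read it as the assertion that this term is nonzero.

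The sentences of $\Phi$ state the following for all nonzero $x,y$.

- (A1) The elements $\ell(x),u_1(x),\dots,u_t(x)$ lie in $B$.
- (A2) For each $a\in[t]$, if $y\in B$, then $x'=\pi_a(y)+\sum_{k\ne a}\pi_k(u_k(x))$ satisfies $u_a(x')=y$ and $u_k(x')=u_k(x)$ for $k\ne a$.
- (A3) Each $a$-ary function of $\Psi$ sends $(u_1(x),\dots,u_a(x))$ into $B$. The quantifier-free part of each sentence of $\Psi$ holds at $(u_1(x),\dots,u_t(x))$.
- (A4) If $x+y\ne0$, then $\ell(x+y)\preceq\ell(x)$ or $\ell(x+y)\preceq\ell(y)$.
- (A5) If $\ell(x)=\ell(y)$ and $x\ne\pm y$, then $\ell(x+y)\prec\ell(x)$ or $\ell(x-y)\prec\ell(x)$.
- (A6) If $\rho(x)\ne0$, then $\ell(\rho(x))\in R$.

If $\Psi$ is finite, then $\Phi$ is finite and computable from it.

*Proof of (i).* The zero space satisfies the bound, so let $V\ne0$ be a model. By (A1), the tuples $(u_1(x),\dots,u_t(x))$ with $x\ne0$ form a nonempty subset of $B^t$. By (A2), this subset is closed under changing any one coordinate. Note that $x'\ne0$ there, because $u_a$ is pointed. The subset is therefore all of $B^t$. Now (A3) gives $(B,\prec,R)\in\mathcal C$.

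List $B$ as $b_1\prec\dots\prec b_d$. Put $V_0=0$ and
$$V_k=\{0\}\cup\{x\ne0:\ell(x)\preceq b_k\}.$$
By (A4), each $V_k$ is closed under addition and hence is an $\mathbb F_3$-subspace. We have $b_k\in V_k\setminus V_{k-1}$. By (A5), every element of $V_k\setminus V_{k-1}$ is congruent to $\pm b_k$ modulo $V_{k-1}$. Thus $\dim V_k=k$, and $V_d=V$. By (A6), $\rho(V)\subseteq V_{|R|}$. Consequently,
$$|\rho(V)|^2\le9^{|R|}\le q(3^d)=q(|V|).$$

*Proof of (ii).* Admissibility gives $j\le d$. Let $V$ have the ordered basis $B=\{b_1,\dots,b_d\}$, and put $R=\{b_1,\dots,b_j\}$. Expand $(B,\prec,R)$ to a model of $\Psi$. For $x\ne0$, let $\ell(x)$ be the last basis vector with a nonzero coefficient in $x$. Let $\rho$ be the coordinate projection onto the span of $R$.

For large $d$, we have $3^{\lfloor d/t\rfloor}>d$. Write $V$ as a direct sum of $t$ subspaces, each with more than $d$ elements. Let $\pi_k$ inject $B$ into the nonzero elements of the $k$th summand. Then $\pi_1(y_1)+\cdots+\pi_a(y_a)$ is nonzero and determines $(y_1,\dots,y_a)\in B^a$. We can therefore define each $\widehat P$ to represent the given interpretation of $P$.

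Define $u_k(\pi_1(y_1)+\cdots+\pi_t(y_t))=y_k$, and put $u_k(x)=b_1$ for all other nonzero $x$. Set every unspecified value of every map to $0$. All the maps are pointed, and (A1)–(A6) hold by construction. ∎
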